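# Muon Can Be Repelled by Its Teacher: A Window of Unstable Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study momentum-free Muon on a two-layer network with Gaussian inputs and noiseless labels from a teacher of the same architecture. At batch size one, and at all sufficiently large batch sizes, it converges locally to any nondegenerate teacher. We show that this can fail in between. For every width $m\ge3$, every activation in a class containing $\tanh$, and all large input dimensions, we give explicit ill-conditioned teachers that repel Muon on an arbitrarily long window of batch sizes. In the window, Muon almost surely fails to converge to the teacher, from every other starting point and under every nonincreasing, nonsummable step-size schedule. SGD converges locally at the same batch sizes. We locate the upper end of the window up to an additive constant depending only on $m$.

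## 1 Introduction

This note asks whether Muon's drift near a teacher must lead to that teacher. The question comes from the working draft *Separation in Feature Alignment Between Muon and SGD* [Sep]. For one neuron and one sample, that draft finds an alignment drift that is linear in the angle. For wide students it bounds the size of the drift by a quantity growing with the batch size $B$, and it obtains the sign only under an extra hypothesis (its Corollary 3).

The sign looks harmless. At $B=1$ the drift decreases the distance to the teacher, and at $B=\infty$ it decreases the loss. With noiseless labels every sample gradient vanishes at the teacher, so there is no residual noise to bias the limit. Nevertheless the sign can be wrong.

Scope and contributions (informal):

- **Warm-up.** A nondegenerate teacher attracts Muon when $B=1$, when there is one neuron, or when $B$ is large enough. It attracts SGD for every $B$ (Proposition 1).
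- **An unstable window.** Fix $m\ge3$, a target $B_\star$ and a cap $\overline B$. In high dimension, an explicit nondegenerate teacher repels Muon for $B_0\le B\le B_\star-B_0$ and attracts it for $B_\star+B_0\le B\le\overline B$. The constant $B_0$ depends only on $m$ (Theorem 1).
- **Failure with probability one.** Repulsion holds from every other initialization, for every nonincreasing, nonsummable schedule. For $\tanh$ and vanishing steps, the population loss itself does not tend to zero (Corollary 1).
- **Robustness.** Both behaviors survive small perturbations of the teacher, and replacement of the polar factor by sufficiently many Newton–Schulz steps (Corollary 2).

Our teachers have small, clustered weights, and the radius of repulsion is not quantified. We do not treat momentum. The width is fixed and we measure distance in parameter space, so the conditional statement of [Sep] about the mean row of a wide student is not contradicted.

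We compare the momentum-free form of Muon [Jordan et al., 2024] used in [Sep] with SGD. For a compact SVD $G=\mathcal U\Sigma\mathcal W^\top$, put $\operatorname{polar}(G)=\mathcal U\mathcal W^\top$, with $\operatorname{polar}(0)=0$.

**Algorithm 1** (Muon and SGD with batch size $B$)

**Require:** $W_0$ and deterministic steps $\eta_t>0$. For $t=0,1,\dots$:

1. Draw a fresh batch and form its gradient $\overline G_t$.
2. Muon sets $W_{t+1}=W_t-\eta_t\operatorname{polar}(\overline G_t)$. SGD sets $W_{t+1}=W_t-\eta_t\overline G_t$.

The mechanism is the identity $(z_1z_2)\,z_1=(z_1^2)\,z_2$. At our teachers it forces every sample gradient to satisfy one linear relation up to an error $\epsilon$, so the restoring force in one direction has order $\epsilon$. Orthogonalization biases different rows differently and violates the relation at order $1/B$. We show that this violation points outward.

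**Earlier work.** Known failures of Muon rely on features that are absent here. Do, Dereich and Jentzen [2026] prove non-convergence for almost every batch size on a scalar quadratic whose asymmetric noise persists at the minimizer. Huang, Pu and Johansson [2026] use finite sums whose terms have different minimizers. Parshakova et al. [2026] use nonsmooth objectives, and Gonon, Muşat and Boumal [2026] use constant steps.

The closest noiseless examples concern coordinatewise signs: signed-regressor LMS [Sethares et al., 1988] and signSGD on least squares [Karimireddy et al., 2019]. The latter transfers to Muon on diagonal matrices and fails already at $B=1$. That cannot happen at a nondegenerate teacher in our model, where sample gradients have rank one.

Batch-dependent Muon dynamics are studied by Paquette et al. [2026] and Chen et al. [2026]. Xie [2026] shows that under isotropic Gaussian gradient noise the mean step near an optimum is, to first order, a gradient step. We know of no earlier result in which increasing the batch size destabilizes a noiseless, nondegenerate minimizer for Muon.

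Our proof borrows composite Lyapunov functions from singular perturbation theory [Kokotović et al., 1986] and the outline of the escape argument from Pemantle [1990].

## 2 Problem Setting: Noiseless Teacher–Student

For $W\in\mathbb R^{m\times p}$ with rows $w_j^\top$, let
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi(w_j^\top x),\qquad \mathcal L(W)=\tfrac12\mathbb E\big(f_W(x)-f_{W_\star}(x)\big)^2 .$$
We write $z_1,\dots,z_p$ for the coordinates of $x$ and $\mathbf e_k$ for standard basis vectors. Unmarked matrix norms and inner products are Frobenius.

**Assumption 1** (Activation). *$\phi$ is odd and real analytic, $g=\phi'$ is bounded, and $g(0)g''(0)\neq0$.*

This covers $\tanh$, $\operatorname{erf}$, $\arctan$ and $\sin$.

**Assumption 2** (Fresh noiseless batches). *Each step uses independent $x_1,\dots,x_B\sim\mathcal N(0,I_p)$ with labels $f_{W_\star}(x_b)$.*

With $g$ applied entrywise, the batch gradient and the Muon step are
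$$\overline G(W)=\frac1{B\sqrt m}\sum_b\big(f_W(x_b)-f_{W_\star}(x_b)\big)\,g(Wx_b)\,x_b^\top,\qquad Q(W)=\operatorname{polar}\overline G(W).$$
Put $\Delta_t=W_t-W_\star$, $J(x)=g(W_\star x)x^\top$ and $H\Delta=\mathbb E[\langle J(x),\Delta\rangle J(x)]$. We call the teacher *nondegenerate* if $H\succ0$, that is, if $\langle J(x),\Delta\rangle\not\equiv0$ for all $\Delta\ne0$. In that case $\mathcal L$ grows quadratically at $W_\star$, and the components of $g(W_\star x)$ are linearly independent.

**Definition 1** (Attraction and repulsion).

- *$W_\star$ **attracts** an algorithm if for every $\delta>0$ there is $a>0$ such that $\|\Delta_0\|^2+\sum_t\eta_t^2\le a$ and $\sum_t\eta_t=\infty$ imply $\mathbb P(W_t\to W_\star)\ge1-\delta$.*
- *$W_\star$ **repels** it if there is $r>0$ such that, for every $W_0\ne W_\star$ and every nonincreasing schedule with $\sum_t\eta_t=\infty$, we have $\limsup_t\|\Delta_t\|\ge r$ almost surely.*

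The local behavior of Muon is governed by
$$G_\Delta=\sum_b\langle J(x_b),\Delta\rangle J(x_b),\qquad F(\Delta)=\mathbb E\operatorname{polar}(G_\Delta).$$
The field $F$ is odd and invariant under positive scaling.

We will use the following fact several times. If an analytic map $v$ into $\mathbb R^m$ has linearly independent components, then $v(x_1),\dots,v(x_B)$ have rank $\min(m,B)$ for almost every batch. Indeed, each $a^\top v$ with $a\neq0$ vanishes only on a null set.

**Lemma 1** (Local limit). *Let $W_\star$ be nondegenerate. If $W_k\to W_\star$ and $(W_k-W_\star)/\|W_k-W_\star\|\to\Delta$, then $Q(W_k)\to\operatorname{polar}(G_\Delta)$ almost surely. Moreover $F$ is continuous away from $0$, and*
$$\sup_{0<\|\Delta\|\le r}\|\mathbb E\,Q(W_\star+\Delta)-F(\Delta)\|\to0\qquad(r\to0).\tag{1}$$

*Proof.* For every batch, $mB\,\overline G(W_k)/\|W_k-W_\star\|\to G_\Delta$. All these matrices have rank at most $\min(m,p,B)$.

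The limit has exactly this rank almost surely. For $B\le p$ this follows from the fact above and the linear independence of the $x_b$. For $B>p$, set the extra samples to zero and use analyticity of the minors.

Among matrices of rank at most $j$, the polar factor is continuous at those of rank $j$. This proves the first claim. The others follow by bounded convergence and compactness of the unit sphere. □

**Definition 2** (Drift form). *A drift form is a quadratic form $\mathcal V$ with $\langle\nabla\mathcal V(\Delta),F(\Delta)\rangle>0$ for all $\Delta\neq0$.*

## 3 Warm-up: Rank-one steps and large batches

**Proposition 1** (Safe regimes). *A nondegenerate teacher attracts Muon if $\min(m,B)=1$, and also for all $B$ above a threshold depending on the teacher. It attracts SGD for every $B$.*

We first give a general criterion. Write $\mathbb E_t$ for expectation conditional on the past.

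**Lemma 2** (Attraction criterion). *A nondegenerate teacher with a positive definite drift form attracts Muon.*

*Proof.* By (1) and compactness, there are $c,C,r>0$ such that $\|\Delta_t\|\le r$ implies
$$\mathbb E_t\mathcal V(\Delta_{t+1})\le\mathcal V(\Delta_t)-c\eta_t\|\Delta_t\|+C\eta_t^2 .$$
So $\mathcal V(\Delta_t)+C\sum_{s\ge t}\eta_s^2$, stopped on leaving the $r$-ball, is a nonnegative supermartingale. The probability of leaving is therefore $O(a/r^2)$.

Almost surely on the complementary event, $\mathcal V(\Delta_t)$ converges and $\sum_t\eta_t\|\Delta_t\|<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. □

*Proof of Proposition 1.* If $\min(m,B)=1$, then $\operatorname{polar}(G_\Delta)=G_\Delta/\|G_\Delta\|$. Also $\langle\Delta,G_\Delta\rangle=\sum_b\langle J(x_b),\Delta\rangle^2>0$ almost surely. Thus $\|\Delta\|^2$ is a drift form.

For general $B$, with $\|\cdot\|_*$ the nuclear norm,
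$$\langle H\Delta,\operatorname{polar}(G_\Delta)\rangle\ge\|H\Delta\|_*-2\|G_\Delta/B-H\Delta\|_* .$$
The last norm has mean $O(\|\Delta\|/\sqrt B)$. So $\langle\Delta,H\Delta\rangle$ is a drift form for large $B$.

For SGD, dominated convergence and $H\succ0$ give $\mathbb E\langle\overline G,\Delta\rangle\ge c\|\Delta\|^2$ near the teacher. Boundedness of $g$ gives $\mathbb E\|\overline G\|^2\le C\|\Delta\|^2$. The argument of Lemma 2 now applies to $\|\Delta_t\|^2$. □

## 4 Multi-index teachers: an unstable window

### 4.1 The teacher and the main result

Fix $m\ge3$. For $\epsilon,\rho>0$, let $\omega(\theta)=\cos\theta\,\mathbf e_1+\sqrt\epsilon\sin\theta\,\mathbf e_2$ and
$$w_j^\star=\rho^j\mathbf e_{j+2}\quad(1\le j\le m-3),\qquad w^\star_{m-1+k}=\rho^{m-2}\,\omega\big(\tfrac\pi4+k\rho\big)\quad(k=-1,0,1).\tag{2}$$
For $m=3$ the teacher consists of three nearby points on a small ellipse.

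**Theorem 1** (Unstable window). *For every $m\ge3$ there is $B_0=B_0(m)\ge m$ with the following property. Adopt Assumptions 1 and 2, let $B_0\le B_\star\le\overline B<\infty$, and set*
$$\epsilon=\frac{126m+423}{14\,B_\star}.$$
*There are $p_0,\rho_0>0$, depending on $(m,\phi,B_\star,\overline B)$, such that for all $p\ge p_0$ and $0<\rho\le\rho_0$ the teacher (2) is nondegenerate and:*

*(i) it repels Muon if $B_0\le B\le B_\star-B_0$;*

*(ii) it attracts Muon if $B_\star+B_0\le B\le\overline B$.*

Proposition 1 also applies to this teacher. So one fixed teacher is stable, then unstable, then stable again as $B$ increases. Moreover, every $B\ge B_0$ is unstable for some nondegenerate teacher. The theorem does not decide $2\le B<B_0$ or $|B-B_\star|<B_0$.

The rest of this section constructs a drift form whose signature changes at $B_\star$. Section 5 turns a negative direction of this form into almost sure escape.

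### 4.2 Graded structure of the gradient

For $S\succ0$, let $\operatorname{chol}(S)$ be its lower triangular Cholesky factor. If $A$ has full row rank, then $\operatorname{GS}(A)=\operatorname{chol}(AA^\top)^{-1}A$ is the Gram–Schmidt orthonormalization of its rows. Note that $\operatorname{GS}(TA)=\operatorname{GS}(A)$ when $T$ is lower triangular with positive diagonal.

**Lemma 3** (Polar factors of graded matrices). *Let $A_k\to A$, where $A$ has full row rank. Let $D_k$ be positive diagonal matrices whose entries satisfy $d_{i+1}/d_i\to0$. Then $\operatorname{polar}(D_kA_k)\to\operatorname{GS}(A)$.*

*Proof.* Put $Q_k=\operatorname{polar}(D_kA_k)$ and $C_k=A_kQ_k^\top$. For large $k$, the rows of $Q_k$ are orthonormal, $A_k=C_kQ_k$, and $D_kC_k$ is symmetric positive definite.

Hence $(C_k)_{ii}>0$, and $(C_k)_{ij}=(d_j/d_i)(C_k)_{ji}\to0$ for $i<j$. Every subsequential limit therefore gives $A=CQ$, where $C$ is lower triangular with nonnegative diagonal and $Q$ has orthonormal rows. This factorization is unique. □

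Define $\psi:\mathbb R^p\to\mathbb R^m$ by
$$\psi_1=\frac1{\sqrt6},\qquad \psi_i=\frac{z_{i+1}^2-1}{\sqrt{12}}\ \ (2\le i\le m-2),\qquad \psi_{m-1}=\frac{z_1^2-1-\epsilon z_2^2}{\sqrt{12}},\qquad\psi_m=\frac{z_1z_2}{\sqrt{42}}.$$
Let $T$ be the lower triangular matrix, with positive diagonal, such that
$$T\psi=(1,\ z_3^2,\dots,z_{m-1}^2,\ z_1^2-\epsilon z_2^2,\ z_1z_2)^\top.$$

**Lemma 4** (Graded features). *Fix $\epsilon>0$. There are an orthogonal matrix $\mathsf O$ and positive diagonal matrices $D=D_\rho$, independent of $p$, such that*
$$\mathsf O\,g(W_\star x)=DT\psi^\rho(x).$$
*Here $\psi^\rho$ depends only on $z_1,\dots,z_{m-1}$. As $\rho\to0$, we have $d_{i+1}/d_i\to0$ and $\psi^\rho\to\psi$ locally uniformly.*

*Proof.* Write $\gamma_j=g(x^\top w_j^\star)$. The following $m$ combinations have mutually orthogonal coefficient vectors:
$$\sum_j\gamma_j,\qquad \gamma_j-\frac1{m-j}\sum_{i>j}\gamma_i\ \ (j\le m-3),\qquad \gamma_m-\gamma_{m-2},\qquad\gamma_m-2\gamma_{m-1}+\gamma_{m-2}.$$
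Since $g$ is even and analytic, $g(\lambda s)=g(0)+\frac12g''(0)\lambda^2s^2+O(\lambda^4)$. This holds locally uniformly in $s$, together with two $s$-derivatives. The first two derivatives of $(\omega(\theta)^\top x)^2$ at $\theta=\pi/4$ are $-(z_1^2-\epsilon z_2^2)$ and $-4\sqrt\epsilon\,z_1z_2$.

Up to nonzero constants, the combinations therefore equal
$$1+o(1),\qquad\rho^{2j}\big(z_{j+2}^2+o(1)\big),\qquad\rho^{2m-3}\big(z_1^2-\epsilon z_2^2+o(1)\big),\qquad\rho^{2m-2}\big(z_1z_2+o(1)\big).$$
Take the normalized coefficient vectors as the rows of $\mathsf O$, with signs chosen to make the constants positive. □

**Coordinates.** Put $U=T^\top D\mathsf O\Delta$, so that $\langle J(x),\Delta\rangle=\psi^\rho(x)^\top Ux$. Let $h=z_2^3-3z_2$ and
$$N=\sqrt{42}\,\mathbf e_m\mathbf e_1^\top-\sqrt{12}\,\mathbf e_{m-1}\mathbf e_2^\top-\sqrt6(1+3\epsilon)\,\mathbf e_1\mathbf e_2^\top .$$
Direct expansion gives the key identity
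$$\psi^\top Nx=\epsilon h.\tag{3}$$
Let $\mathcal Y=\{Y\in\mathbb R^{m\times p}:Y_{m1}=0\}$. Write $U=Y+(\sigma/\epsilon)N$, where $Y\in\mathcal Y$ and $\sigma=\epsilon U_{m1}/\sqrt{42}$. The limiting residual is
$$e(x):=\psi^\top Ux=\psi^\top Yx+\sigma h .$$
The right-hand side also makes sense at $\epsilon=0$.

**Reduction of dimension.** The teacher and the input law are invariant under rotations of the coordinates $m,\dots,p$. In any rotation-invariant estimate we may therefore assume that $U$ and $Y$ are supported on the first $n=2m-1$ columns. This is why the constants below do not depend on $p$.

**Lemma 5** (Nondegeneracy). *There is $\epsilon_0(m)>0$ such that $\mathbb Ee^2\asymp\|Y\|^2+\sigma^2$ for $0\le\epsilon\le\epsilon_0$, with constants depending only on $m$. For fixed $0<\epsilon\le\epsilon_0$ and all small $\rho$, independently of $p$, the teacher is nondegenerate.*

*Proof.* Take $\epsilon=0$. The cubic parts of the polynomials $\psi_iz_k$, for $i\ge2$ and $(i,k)\ne(m,1)$, are nonzero multiples of distinct monomials. So $Y\mapsto\psi^\top Yx$ is injective on $\mathcal Y$. Every $\psi_iz_k$ has degree at most two in $z_2$, and is therefore orthogonal to $h$.

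Reduction of dimension and compactness now give the first claim at $\epsilon=0$, and then for small $\epsilon$.

For the second claim, suppose $(\psi^\rho)^\top U_\rho x\equiv0$ for unit $U_\rho$ along a sequence $\rho\to0$. Reduce the dimension and pass to a limit. This gives a unit $U$ with $e\equiv0$, a contradiction. □

From now on $\epsilon\le\epsilon_0$. Taking $B_0$ large ensures this in Theorem 1.

### 4.3 The mean step in high dimension

For $B\ge m$, put $v=e\psi$ and $v_b=v(x_b)$, and define
$$\widehat S=\frac1B\sum_bv_bv_b^\top,\qquad\widehat\mu=\frac1B\sum_bv_bx_b^\top,\qquad F_\infty(U)=\mathbb E\big[\operatorname{chol}(\widehat S)^{-1}\widehat\mu\big].$$
Let $V=[v_1,\dots,v_B]$ and $X=[x_1,\dots,x_B]$, and let $X_n$ consist of the first $n$ rows of $X$. After reduction of dimension, only the first $n$ columns of $F_\infty$ can be nonzero, and they equal
$$B^{-1/2}\,\mathbb E[\operatorname{GS}(V)X_n^\top].\tag{4}$$
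Thus $F_\infty$ is odd, bounded by $\sqrt n$, and continuous away from $0$.

**Lemma 6** (Gram–Schmidt limit). *Fix $\epsilon>0$ and $B\ge m$. As $\rho\to0$ and $p\to\infty$ jointly,*
$$\sup_{\Delta\ne0}\big\|\sqrt{p/B}\;\mathsf OF(\Delta)-F_\infty(U)\big\|\to0 .$$

*Proof.* By scaling, reduction of dimension and compactness, it suffices to treat a convergent sequence of unit matrices $U$ supported on the first $n$ columns. The other columns of both fields vanish by reflection symmetry.

We have $\mathsf OG_\Delta=DTV^\rho X^\top$, where $V^\rho$ is defined like $V$ with $\psi^\rho$ in place of $\psi$. It depends only on $X_n$. Put $\Omega=X^\top X/p$. The matrix $(p\Omega)^{-1/2}X^\top$ has orthonormal rows, so the first $n$ columns of $\sqrt p\operatorname{polar}(\mathsf OG_\Delta)$ are
$$\operatorname{polar}\big(DTV^\rho\Omega^{1/2}\big)\,\Omega^{-1/2}X_n^\top.\tag{5}$$

Realize all dimensions on one Gaussian array. Almost surely $\Omega\to I_B$ and $V^\rho\to V$, and $V$ has rank $m$. By Lemma 3, (5) tends to $\operatorname{GS}(TV)X_n^\top=\operatorname{GS}(V)X_n^\top$.

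Let $\Xi$ consist of the last $p-n$ rows of $X$. It is independent of $X_n$, and $\|\Omega^{-1}\|_{\rm op}\le p\operatorname{tr}(\Xi^\top\Xi)^{-1}$. The right side has mean $pB/(p-n-B-1)$. So (5) is bounded in $L^2$, and the expectations converge. Compare with (4). □

### 4.4 The outward drift at order $1/B$

Let $\mathcal H$ be the operator $\mathcal HY=\mathbb E[(\psi^\top Yx)\psi x^\top]$ evaluated at $\epsilon=0$. Put
$$\beta=\epsilon+\frac1B,\qquad\kappa=54m+\frac{1269}7 .$$
The choice of $\epsilon$ in Theorem 1 is exactly $6\epsilon=\kappa/B_\star$.

**Proposition 2** (Drift expansion). *Let $B\ge m$, $\|Y\|^2+\sigma^2=1$ and $\sigma\ge0$. Put $L=\operatorname{chol}(\mathbb E[vv^\top])$. Then $L$ and $L^{-1}$ are bounded, and*
$$F_\infty=L^{-1}\mathcal HY+O(\beta),\tag{6}$$
$$\sigma\langle N,F_\infty\rangle=6\epsilon-\frac\kappa B+O\big(\|Y\|^2+\beta^2\big).\tag{7}$$
*All constants depend only on $m$.*

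*Proof.* Reduce the dimension, so that $(Y,\sigma,\epsilon)$ ranges over a compact set, including $\epsilon=0$. On this set $e$ is a nonzero polynomial. Hence $S=\mathbb E[vv^\top]$ is uniformly positive definite. Put $\mu=\mathbb E[vx^\top]$.

*Step 1 (Expansion in $1/B$).* Let $\Phi(S,\mu)=\operatorname{chol}(S)^{-1}\mu$. On a fixed small neighborhood of $(S,\mu)$, expand $\Phi(\widehat S,\widehat\mu)$ to third order with a fourth-order remainder. The centered third and fourth moments of the sample means are $O(B^{-2})$.

By an eighth-moment bound, the sample means leave this neighborhood with probability $O(B^{-4})$. Both $\Phi(\widehat S,\widehat\mu)=B^{-1/2}\operatorname{GS}(V)X_n^\top$ and its Taylor polynomial are bounded in $L^2$. So by Cauchy–Schwarz this event contributes $O(B^{-2})$. Therefore
$$F_\infty=L^{-1}\mu+B^{-1}\mathsf b(Y,\sigma,\epsilon)+O(B^{-2}).\tag{8}$$
Here $\mathsf b$ is half the Hessian of $\Phi$ contracted with the covariance of $(vv^\top,vx^\top)$. It is a smooth function of the parameters. Since $\mu=\mathcal HY+O(\epsilon)$, we obtain (6).

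*Step 2 (The base point).* Take $(Y,\sigma,\epsilon)=(0,1,0)$, so that $e=h$. From $\mathbb Eh^2=6$ and $\mathbb Eh^2z_2^2=42$ we get $S=I$. Also $\mu=0$.

Let $\Lambda(A)$ be the strictly lower triangular part of $A$ plus half its diagonal. Then $\Phi(I+A,\mu)=\mu-\Lambda(A)\mu+O(\|A\|^2\|\mu\|)$. Consequently
$$\mathsf b(0,1,0)=-\mathbb E[\Lambda(vv^\top)vx^\top].$$
The $i$th entry of $\Lambda(vv^\top)v$ is $v_is_i$, where $s_i=\sum_{j<i}v_j^2+\frac12v_i^2$ and subscripts now denote components. Hence, at $\epsilon=0$,
$$-\langle N,\mathsf b\rangle=\mathbb E\Big[hz_2\big\{z_1^2(s_m-s_{m-1})+(s_{m-1}-s_1)\big\}\Big].$$
The two differences are
$$s_m-s_{m-1}=\tfrac12(v_{m-1}^2+v_m^2),\qquad s_{m-1}-s_1=\tfrac12v_1^2+\sum_{1<i<m-1}v_i^2+\tfrac12v_{m-1}^2 .$$

Since $h^3=z_2^9-9z_2^7+27z_2^5-27z_2^3$, we have $\mathbb Eh^3z_2=324$ and $\mathbb Eh^3z_2^3=4320$. Together with $\mathbb Ez_1^2(z_1^2-1)^2=10$, this gives
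$$\mathbb E[hz_2v_i^2]=54\ \ (i<m),\qquad\mathbb E[hz_2z_1^2v_{m-1}^2]=270,\qquad\mathbb E[hz_2z_1^2v_m^2]=\tfrac{2160}7 .$$
Thus
$$-\langle N,\mathsf b\rangle=\tfrac12\big(270+\tfrac{2160}7\big)+54(m-2)=\kappa .$$

*Step 3 (Away from the base point).* Since $1-\sigma\le\|Y\|^2$, the parameters lie within $O(\|Y\|+\epsilon)$ of the base point. So $L^{-1}-I$, $\mu$ and $\langle N,\mathsf b\rangle+\kappa$ are all $O(\|Y\|+\epsilon)$. By (3),
$$\langle N,\mu\rangle=\epsilon\,\mathbb E[eh]=6\epsilon+O(\epsilon\|Y\|).$$
Substituting in (8) gives $\langle N,F_\infty\rangle=6\epsilon-\kappa/B+O(\|Y\|^2+\beta^2)$. Multiplying by $\sigma=1-O(\|Y\|^2)$ proves (7). □

### 4.5 A drift form that changes signature

We view linear maps on $\mathbb R^{m\times p}$, and on $\mathcal Y$, as block matrices with one block for each pair of rows. Let $\varsigma=\operatorname{sign}(B-B_\star)$.

**Lemma 7** (Triangular multiplier). *There is $B_0(m)$ such that the following holds whenever $\min(B,B_\star,|B-B_\star|)\ge B_0$. There is a block upper triangular map $M$, with symmetric diagonal blocks, such that*
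$$\langle MU,F_\infty(U)\rangle\ge c\|U\|\qquad(U\ne0).$$
*For $i<m$, $M_{ii}\succeq cI$. The last block satisfies $M_{mm}\mathbf e_1=\varsigma\epsilon\,\mathbf e_1$, and $M_{mm}\succeq cI$ on $\mathbf e_1^\perp$. The constant $c>0$ and an upper bound for $\|M\|_{\rm op}$ can be chosen independently of $p$.*

*Proof.* The inequality is invariant under nonzero scaling of $U$. So we may assume $\|Y\|^2+\sigma^2=1$ and $\sigma\ge0$.

*Step 1 (The directions in $\mathcal Y$).* Let $P$ be the orthogonal projector onto $\mathcal Y$. By Lemma 5, the spectrum of $P\mathcal H|_{\mathcal Y}$ lies in a compact subinterval of $(0,\infty)$ depending only on $m$. Block Cholesky factorization gives $P\mathcal H|_{\mathcal Y}=R^\top R$, where $R$ is block upper triangular with symmetric positive definite diagonal blocks. Both $R$ and $R^{-1}$ are bounded in terms of $m$.

Left multiplication by the lower triangular matrix $L^{-1}$ sends the $(m,1)$ entry only to itself. Hence $PL^{-1}=PL^{-1}P$, and
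$$PL^{-1}\mathcal HY=\mathcal TRY,\qquad\mathcal T=PL^{-1}R^\top .$$
The map $\mathcal T$ is bounded and block lower triangular. Its diagonal blocks $R_{ii}/L_{ii}$ are uniformly positive definite.

Let $\Theta$ multiply row $i$ by $\vartheta^i$. Passing to $\Theta^{1/2}\mathcal T\Theta^{-1/2}$ multiplies block $(i,j)$ by $\vartheta^{(i-j)/2}$. So for a small $\vartheta=\vartheta(m)>0$, we have $\langle\Theta\zeta,\mathcal T\zeta\rangle\ge c_1\|\zeta\|^2$ on $\mathcal Y$, uniformly in $L$. With $\zeta=RY$ and (6), this gives
$$\langle\Theta RY,F_\infty\rangle\ge2c_2\|Y\|^2-C\beta\|Y\|\ge c_2\|Y\|^2-C'\beta^2 .\tag{9}$$

*Step 2 (The remaining direction).* Define
$$MU=A\,\Theta RY+\varsigma\sigma N.$$
Choose the scalar $A=A(m)$ so large that (9) absorbs the $\|Y\|^2$ error in (7). Then
$$\langle MU,F_\infty\rangle\ge\kappa\Big|\frac1{B_\star}-\frac1B\Big|-C''\Big(\frac1{B_\star}+\frac1B\Big)^2,$$
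where $C''$ depends only on $m$. The right side is positive for large $B_0$, because
$$\frac{|1/B_\star-1/B|}{(1/B_\star+1/B)^2}=\frac{BB_\star|B-B_\star|}{(B+B_\star)^2}\ge\frac18\min\big(B,B_\star,|B-B_\star|\big).$$
For fixed $\epsilon$, the norms $\|U\|$ and $(\|Y\|^2+\sigma^2)^{1/2}$ are equivalent uniformly in $p$. This proves the inequality.

*Step 3 (Block structure).* Row $i$ of $Y$ depends only on rows $i$ and $m$ of $U$, and $\sigma$ depends only on $U_{m1}$. So $M$ is block upper triangular, with $M_{ii}=A\vartheta^iR_{ii}$ for $i<m$.

The last row of $Y$ is the projection of the last row of $U$ onto $\mathbf e_1^\perp$. The last row of $\sigma N$ is $\epsilon U_{m1}\mathbf e_1^\top$. Hence $M_{mm}$ equals $\varsigma\epsilon$ on $\mathbf e_1$ and $A\vartheta^mR_{mm}$ on $\mathbf e_1^\perp$. □

**Proposition 3** (Change of signature). *Under the hypothesis of Lemma 7, the teacher (2) has a drift form $\mathcal V$ for all large $p$ and small $\rho$.*

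*(a) If $B>B_\star$, then $\mathcal V$ is positive definite.*

*(b) If $B<B_\star$, there are unit vectors $\nu\in\mathbb R^m$ and $x_0\in\mathbb R^p$ with*
$$\mathcal V(\nu x_0^\top)<0,\qquad\nu^\top g(W_\star x_0)=0,\qquad g(W_\star x_0)\ne0.\tag{10}$$

*Proof.* Let $\widetilde M$ be left multiplication by $T^\top$ followed by $M$. It is block upper triangular, with diagonal blocks $T_{ii}M_{ii}$. Write $\delta_i$ for the rows of $\mathsf O\Delta$, and set
$$\mathcal V(\Delta)=\frac12\sum_id_i\langle\delta_i,\widetilde M_{ii}\delta_i\rangle+\sum_{i<j}d_j\langle\delta_i,\widetilde M_{ij}\delta_j\rangle .$$
Its gradient with respect to $\delta_i$ is
$$(MU)_i+\sum_{j<i}\frac{d_i}{d_j}\,\widetilde M_{ji}^\top(d_j\delta_j)=(MU)_i+o(\|U\|)$$
as $\rho\to0$, uniformly in $p$ and $\Delta$. By Lemmas 6 and 7,
$$\sqrt{p/B}\,\langle\nabla\mathcal V,F\rangle=\langle MU,F_\infty(U)\rangle+o(\|U\|)>0 .$$

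(a) In the variables $\sqrt{d_i}\,\delta_i$, the cross terms of $\mathcal V$ carry factors $\sqrt{d_j/d_i}\to0$. The diagonal blocks are uniformly positive definite.

(b) Let $\nu^\top$ be the last row of $\mathsf O$. Then $\mathcal V(\nu x^\top)$ is a positive multiple of $\langle x,M_{mm}x\rangle$. This is negative on a fixed short arc around $\mathbf e_1$ of the unit circle in $\operatorname{span}(\mathbf e_1,\mathbf e_2)$.

Also $\nu^\top g(W_\star x)=\sqrt{42}\,d_m\psi^\rho_m(x)$. The function $\psi_m$ has opposite signs at the two ends of the arc. So for small $\rho$, $\psi_m^\rho$ has a zero $x_0$ on the arc. Finally $g(W_\star x_0)\neq0$, because $\psi_1^\rho\to1/\sqrt6$. □

## 5 From outward drift to almost sure escape

When $\|\Delta_t\|$ is comparable to $\eta_t$, the mean field no longer describes the iterates. We show that they cannot remain in this region. Throughout this section $W_\star$ is nondegenerate, $B\ge m\ge2$, and $p\ge B+3m$. We assume that a drift form satisfies (10), and we put
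$$\Delta_\circ=\nu x_0^\top,\qquad \Delta^\perp=\Delta-\langle\Delta,\Delta_\circ\rangle\Delta_\circ.$$

**Lemma 8** (Steering). *For every $\alpha>0$ there are $r,q>0$ such that, for $0<\|\Delta\|\le r$, the step $Q=Q(W_\star+\Delta)$ satisfies*
$$\mathbb P\Big(\langle Q,\Delta_\circ\rangle<-\tfrac12,\ \ |\langle Q,\Delta^\perp\rangle|<\alpha\|\Delta\|\Big)\ge q .$$

*Proof.* By Lemma 1, Fatou's lemma and compactness, it suffices to prove positive probability for $Q=\operatorname{polar}(G_\Delta)$, for each unit $\Delta$. By continuity, it then suffices to find one batch for which $G_\Delta$ has rank $m$ and both strict inequalities hold.

Let $\mathcal S$ be the span of $x_0$ and the rows of $W_\star$ and $\Delta$. The function $u(x)=\langle J(x),\Delta\rangle\,g(W_\star x)$ depends only on the projection of $x$ onto $\mathcal S$.

Choose $x_1\in\mathcal S$ near $x_0$ with $\langle J(x_1),\Delta\rangle\ne0$. Choose a unit vector $\nu'$ near $\nu$ with $\nu'^\top u(x_1)<0$. By (10), a slight tilt of $\nu$ toward one of $\pm g(W_\star x_0)$ achieves this once $x_1$ is close enough to $x_0$.

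Next choose $x_2,\dots,x_B\in\mathcal S$ near $x_1$ such that the vectors $u_b=u(x_b)$ span $\mathbb R^m$ and all $\nu'^\top u_b<0$. Put $a=\sum_b(\nu'^\top u_b)x_b$. Then $a/\|a\|$ is as close to $-x_0$ as we wish.

Complete $\nu'$ to an orthonormal basis $\nu_1,\dots,\nu_{m-1},\nu'$. Choose orthonormal $\zeta_1,\dots,\zeta_{m-1}\perp\mathcal S$, which is possible because $\dim\mathcal S\le2m+1$. Since the $u_b$ span $\mathbb R^m$, for each $\lambda>0$ there are $\xi_b\perp\mathcal S$ with
$$\sum_bu_b\xi_b^\top=\sum_{i<m}\lambda^{m-i}\nu_i\zeta_i^\top .$$

For the batch $(x_b+\xi_b)_b$, the rows of $G_\Delta$ in this basis are $\lambda^{m-i}(\zeta_i+o(1))$ and $a$, as $\lambda\to\infty$. By Lemma 3,
$$\operatorname{polar}(G_\Delta)\to\sum_{i<m}\nu_i\zeta_i^\top+\nu'a^\top/\|a\| .$$
The sum is orthogonal to both $\Delta_\circ$ and $\Delta^\perp$. The last term is arbitrarily close to $-\Delta_\circ$. □

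**Theorem 2** (Repulsion criterion). *Under the hypotheses of this section, $W_\star$ repels Muon.*

*Proof.* The iterates almost surely never equal $W_\star$. Indeed, reaching it from $\Delta_t\ne0$ would put a nonzero row of $\Delta_t$ in the span of the fresh batch, and $B<p$.

*Step 1 (A function with positive drift).* For $a>0$ and $\Delta\ne0$, let $Z(\Delta)$ be the unique real solution of
$$Z|Z|+a\|\Delta\|Z=-\mathcal V(\Delta),$$
and put $Z(0)=0$. Then $Z$ is positively homogeneous of degree one and $C^1$ away from $0$. It is therefore Lipschitz, say with constant $\ell$. Moreover $|Z|\le|\mathcal V|^{1/2}$, $Z(\Delta_\circ)>0$, and
$$-\nabla Z=\frac{\nabla\mathcal V+aZ\Delta/\|\Delta\|}{2|Z|+a\|\Delta\|}.$$
Fix $a$ so small that $-\langle\nabla Z,F\rangle$ is bounded below by a positive constant.

Write $Z_t=Z(\Delta_t)$. By (1) and the uniform continuity of $\nabla Z$ on the sphere, there are $c,C,K,r>0$ such that
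$$|Z_{t+1}-Z_t|\le C\eta_t\ \text{ always},\qquad \mathbb E_t[Z_{t+1}-Z_t]\ge c\eta_t\ \text{ if }K\eta_t\le\|\Delta_t\|\le r.\tag{11}$$
Choose $\alpha>0$ with $\ell(4\alpha\sqrt m)^{1/2}\le Z(\Delta_\circ)/8$, and decrease $r$ so that Lemma 8 applies. Let $\tau$ be the first time at which $\|\Delta_t\|>r$. Call a time $t$ *close* if $\|\Delta_t\|<K\eta_t$.

*Step 2 (Without escape, close times have infinite total step).* For $j\in\mathbb N$, let $\tau_j$ be the first time $t$ at which either $t=\tau$ or $\sum_{s<t,\ s\text{ close}}\eta_s>j$. By (11),
$$c\,\mathbb E\sum_{\substack{s<t\wedge\tau_j\\ s\text{ not close}}}\eta_s\le\mathbb EZ_{t\wedge\tau_j}-Z_0+C(j+\eta_0).$$
The right side is bounded in $t$. Since $\sum_s\eta_s=\infty$, it follows that $\tau_j<\infty$ almost surely. Hence
$$\sum_{t\text{ close}}\eta_t=\infty\quad\text{almost surely on }\{\tau=\infty\}.\tag{12}$$

*Step 3 (A lead in $Z$ is kept).* Put $\lambda=\min(c/C^2,1/C)$ and fix $t$. We use (11), the bound $\eta_s\le\eta_t$ for $s\ge t$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. They show that $\exp(-\lambda Z_s/\eta_t)$, $s\ge t$, is a supermartingale up to the first close time or $\tau$.

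At a close time $s\geq t$ we have $Z_s\le\ell K\eta_t$. Put $K'=\ell K+\lambda^{-1}\log2$. If $Z_t\ge K'\eta_t$, then with conditional probability at least $1/2$ there is no close time in $[t,\tau)$.

*Step 4 (A lead can be gained).* Let $k\ge4K$ be an integer, fixed below. Call $t$ *steady* if $\eta_{t+k}\ge\eta_t/2$. Suppose $t<\tau$ is close and steady, and write $\eta=\eta_t$.

With conditional probability at least $q^k$, either $\tau\le t+k$ or the event of Lemma 8 occurs at each of the next $k$ steps. In the latter case $\|\Delta_s\|\le2k\sqrt m\,\eta$ throughout, and so
$$\langle\Delta_{t+k},\Delta_\circ\rangle\ge(k/4-K)\eta,\qquad\|\Delta_{t+k}^\perp\|^2\le\big(K^2+mk+4\alpha\sqrt m\,k^2\big)\eta^2 .$$
By homogeneity, the Lipschitz bound and the choice of $\alpha$,
$$Z_{t+k}/\eta\ge(k/8-K)\,Z(\Delta_\circ)-\ell\sqrt{K^2+mk}.$$
Fix $k$ so that the right side is at least $K'$. By Step 3, with conditional probability at least $q^k/2$ there is then no close time in $[t+k,\tau)$.

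Apply this bound at successive close steady times spaced at least $k$ apart. Almost surely, only finitely many close steady times precede $\tau$.

*Step 5 (Conclusion).* Within each residue class modulo $k$, the step size at least halves after every time that is not steady. So the sum of $\eta_t$ over all such times is at most $2k\eta_0$.

Together with Step 4, this shows that the close times before $\tau$ have finite total step. By (12), $\tau<\infty$ almost surely. Restarting at each deterministic time shows that $\|\Delta_t\|>r$ infinitely often. □

*Proof of Theorem 1.* Take $B_0\ge m$ as in Lemma 7, and large enough that $\epsilon\le\epsilon_0$. Nondegeneracy follows from Lemma 5. There are finitely many $B\le\overline B$, so one choice of $p_0\ge\overline B+3m$ and $\rho_0$ serves for all of them in Proposition 3. Part (i) follows from Theorem 2, and part (ii) from Lemma 2. □

For $\tanh$, the failure also shows in the loss.

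**Corollary 1** (The loss does not vanish). *In Theorem 1(i), take $\phi=\tanh$. There is $\ell_0>0$ with the following property. If $W_0$ is not a row permutation of $W_\star$, $\eta_t\downarrow0$ and $\sum_t\eta_t=\infty$, then $\limsup_t\mathcal L(W_t)\ge\ell_0$ almost surely.*

*Proof.* By symmetry, every row permutation of $W_\star$ repels Muon. Take small, separated balls around these permutations. Since $\eta_t\to0$, a trajectory that eventually stays in their union eventually stays in one ball, and this has probability zero. It remains to bound $\mathcal L$ from below outside the union.

Suppose $\mathcal L(W_k)\to0$. Along a subsequence, each neuron converges almost everywhere to a function $\tanh(w^\top x)$ or $\operatorname{sign}(w^\top x)$, according as its row stays bounded or not. The sum of the sign terms takes finitely many values and agrees almost everywhere with a continuous odd function. It is therefore zero.

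The functions $\tanh(w^\top x)$, for nonzero $w$ distinct up to sign, are linearly independent [Sussmann, 1992]. The $m$ teacher rows are nonzero and distinct up to sign, so each occurs among the limiting rows. Thus the subsequence converges to a row permutation of $W_\star$. □

**Corollary 2** (Robustness). *Fix $p$ and a teacher as in Theorem 1. Conclusions (i) and (ii) hold for all teachers in some neighborhood of $W_\star$. They also hold there if the polar factor is replaced by sufficiently many steps of $A\mapsto\frac32A-\frac12AA^\top A$, started at $\overline G/\|\overline G\|$ (with output $0$ when $\overline G=0$).*

*Proof.* The limit in Lemma 1 remains valid along sequences in which the teacher also tends to $W_\star$, with errors measured from the varying teacher. It remains valid if the number of iterations also tends to infinity. Indeed, the scalar iteration fixes $0$, preserves $[0,1]$, and converges to $1$ uniformly on compact subsets of $(0,1]$.

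By compactness, the drift bounds and Lemma 8 therefore hold for all nearby teachers and all large iteration counts, with the same $\mathcal V$. Beyond these bounds, the proofs of Lemma 2 and Theorem 2 use only three facts: $\|Q\|_{\rm op}\le1$, $Q$ vanishes at the teacher, and the rows of $Q$ lie in the batch span. All three persist. □

## References

[Sep] *Separation in Feature Alignment Between Muon and SGD.* Working draft.

X. Chen, B. Li, L. Wang and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

T. Do, S. Dereich and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607, 2026.

A. Gonon, A.-A. Muşat and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

K. Huang, S. Pu and K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

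K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

P. Kokotović, H. K. Khalil and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design.* Academic Press, 1986.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson and R. R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Transactions on Circuits and Systems* 35, 1988.

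H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
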